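\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DCcost}{\mathsf{DC\text{-}cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\tw}{\mathrm{tw}}

\title{Hierarchical Clusterings of Sparse Dissimilarity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of optimal hierarchical clustering under
Dasgupta's objective when the dissimilar pairs form an unweighted graph of
bounded treewidth. The problem can be solved in time
$2^{2^{O(\sqrt{\log n\log\log n})}}$. Under the Exponential Time Hypothesis
this is best possible, already for outerplanar graphs, and the problem is
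therefore neither NP-hard nor solvable in quasi-polynomial time. The
algorithm rests on a bound, valid for every graph, on the number of clusters
of an optimal hierarchy that contain a dissimilar pair. In particular, this
number is polynomial in the maximum degree, whatever the size of the graph.
We also answer both open questions of H{\o}gemo, Paul and Telle. Recognizing
well-behaved graphs is $\Theta_2^p$-complete, and clustering two disjoint
copies of a graph is NP-hard even when an optimal clustering of one copy is
given.
\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set at all scales at once, by a
rooted binary tree whose leaves are the data points. Dasgupta~\cite{Das16}
proposed to evaluate such a tree by its \emph{DC-cost}: each edge of a graph
on the data pays the size of the smallest cluster containing both of its
ends. The cost should be minimized if edges mean similarity, and maximized if
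they mean dissimilarity. For unweighted graphs these are the same exact
problem, since a tree minimizes the cost of a graph precisely when it
maximizes the cost of the complement. Most later work concerns approximation,
see~\cite{CC17,CKM19} for minimization and~\cite{CKM19,CCN19} for
maximization.

Much less is known about exact solutions. Dasgupta proved NP-hardness for
weighted graphs. H{\o}gemo, Paul and Telle~\cite{HPT20} proved it for
unweighted dissimilarity graphs of maximum degree five. Observing that
bipartite dissimilarity graphs are trivial, they asked which other graphs can
be clustered efficiently. Polynomial algorithms are known for a few sparse
\emph{similarity} graphs, such as caterpillars~\cite{HBB21}. For sparse
dissimilarity graphs, the positive results we know of beyond the bipartite
case concern disjoint copies of special graphs. A graph $H$ is called
\emph{well-behaved} in~\cite{HPT20} if, for every $k$, it is optimal to
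cluster $k$ disjoint copies of $H$ simultaneously, all in the same way. That
paper shows that the prism is well-behaved, and closes with two questions.
How hard is it to recognize well-behaved graphs? How hard is it to cluster
$k$ copies of $H$, given an optimal tree for $H$? The definition quantifies
over all $k$, so it is not evident that the first problem is even decidable.

In this paper we take the maximization viewpoint, and show that optimal trees
of sparse graphs separate all the edges in very few splits. Call a cluster
\emph{active} if it contains an edge. An optimal tree of a graph of maximum
degree $\Delta$ has only $\Delta^{O(1)}$ active clusters, independently of
the number $n$ of vertices. For planar graphs and graphs of bounded
treewidth, with no bound on the degree, the number is
$2^{O(\sqrt{\log n\log\log n})}$, and this is attained by outerplanar graphs.

Our main result is that the same function governs the complexity of the
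problem. For every fixed treewidth bound of at least two, the optimal running
time under the Exponential Time Hypothesis (ETH) is
\[
2^{2^{\Theta(\sqrt{\log n\,\log\log n})}} .
\]
Forests are bipartite, so this settles all treewidth bounds. Under ETH the
problem is thus NP-intermediate. It is also harder than the familiar natural
problems of intermediate complexity, which can be solved in time
$n^{O(\log n)}$, see for example~\cite{PY96,ELV23}. If the degree is bounded
as well, we get a polynomial algorithm, and for planar graphs we get a
subexponential one. Finally we answer the two questions of~\cite{HPT20}.
Recognizing well-behaved graphs is complete for
$\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log]}$, and the problem on $k$ copies is
NP-hard already for $k=2$. Both hardness results hold at maximum degree three.

Our proofs use local modifications of a tree, in the spirit of the
normalization procedure of~\cite{HPT20} and the rotations of~\cite{HBB21}.
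They lead to a coloring problem related to sum coloring~\cite{KS89} and
minimum entropy coloring~\cite{CFJ08}. From that literature we borrow the
idea of keeping a vertex out of a color class by giving it several private
neighbors there.

\section{Preliminaries}

Graphs are simple and have no edge weights, and logarithms are in base two.
For a vertex set $S$ of a graph $G$, we write $e(S)$ for the number of edges
and $\Delta(S)$ for the maximum degree of $G[S]$. The disjoint union of $k$
copies of $H$ is denoted $H^{(k)}$. ETH~\cite{IP01} states that, for some
$\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time
$O(2^{\varepsilon n})$.

An \emph{HC-tree} of $G$ is a full rooted binary tree $T$ with leaf set
$V(G)$. We identify a node with its \emph{cluster}, the set of leaves below
it. For an edge $f$, let $\cl(f)$ be the smallest cluster containing both
ends of $f$. Then
\[
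\DCcost(G,T)=\sum_{f\in E(G)}|\cl(f)| .
\]
A tree is \emph{optimal} if its DC-cost is maximum, and this maximum is
denoted $\opt(G)$. The \emph{loss} of $T$ is $|V(G)||E(G)|-\DCcost(G,T)$. It
counts the pairs $(f,x)$ of an edge $f$ and a vertex $x\notin\cl(f)$, and for
such a pair we say that $f$ \emph{loses} $x$. The loss of an optimal tree is
denoted $\loss(G)$.

A tree may split off one independent set after another. The following problem
describes this situation.

\begin{definition}[Ordered coloring]
Let $F$ be a graph with nonnegative integer vertex weights $w$. An
\emph{ordered coloring} of $F$ is a partition of $V(F)$ into a sequence
$A_1,\dots,A_L$ of nonempty independent sets, called \emph{classes}. Write
$u\prec v$ if the class of $u$ comes before that of $v$. The \emph{delay} of
the coloring is
\[
\sum_{u\prec v}w(v)=\sum_{i<j}|A_i|\,w(A_j),
\]
and $\Lambda(F)$ denotes the minimum delay.
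\end{definition}

The next fact is Smith's ratio rule~\cite{Smi56}.

\begin{property}\label{prop:smith}
In an ordered coloring of minimum delay, the average weights
$r_i=w(A_i)/|A_i|$ are non-increasing.
\end{property}

\begin{proof}
Exchanging $A_i$ and $A_{i+1}$ adds $|A_i||A_{i+1}|(r_i-r_{i+1})$ to the
delay.
\end{proof}

\section{Active Clusters}\label{sec:active}

\begin{definition}[Active cluster]
A cluster $t$ is \emph{active} if $e(t)>0$. The \emph{skeleton} of an HC-tree
is the subtree formed by the root, the active clusters and their children.
\end{definition}

The leaves of the skeleton are independent sets, and the way they are split
further has no effect on the cost. Our main lemma says that optimal trees
have small skeletons. It is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:main}
Let $G$ have $n$ vertices, at least one edge, maximum degree $\Delta$,
average degree $d$ and chromatic number $\chi$. In every optimal HC-tree of
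$G$, the number of active clusters is at most
\begin{enumerate}
\item[(i)] $O(\Delta^9)$, and also at most
\item[(ii)] $(1+d)^7\cdot 2^{O(\sqrt{\log n\cdot\log(\chi\log n)})}$.
\end{enumerate}
The implied constants are absolute.
\end{lemma}

To use the lemma, let $S$ be a full rooted binary tree. An
\emph{$S$-coloring} of $G$ is a map $\varphi$ from $V(G)$ to the leaves of
$S$ that sends adjacent vertices to different leaves. For a node $x$ of $S$,
let $a_x$ be the number of vertices sent to leaves below $x$. Let $c_x$ be
the number of edges $uv$ such that $x$ is the least common ancestor of
$\varphi(u)$ and $\varphi(v)$. We call the vector $(a,c)$ the \emph{profile}
of $\varphi$. By discarding unused leaves and splitting each color class
arbitrarily, we get an HC-tree of DC-cost
\begin{equation}\label{eq:Q}
Q(a,c)=\sum_x a_xc_x .
\end{equation}
Every HC-tree arises in this way from its skeleton.

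\begin{theorem}\label{thm:alg}
An optimal HC-tree of an $n$-vertex graph can be found
\begin{enumerate}
\item[(a)] in time $2^{2^{O(\sqrt{\log n\log\log n})}}$ if the treewidth is
bounded;
\item[(b)] in time $2^{O(\tw)}n^{O(1)}$, where $\tw$ is the treewidth, if the
maximum degree is bounded;
\item[(c)] in time $2^{O(\sqrt{n\log n\log\log n})}$ if the graph is planar.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa\ge2$ be a bound on the number of active clusters given by
Lemma~\ref{lem:main}. We try every tree $S$ with at most $\kappa+1$ leaves,
and every choice of the sizes of the color classes. There are $n^{O(\kappa)}$
choices. Each of them fixes all the numbers $a_x$, so the contribution of an
edge to~\eqref{eq:Q} now depends only on the colors of its ends.

A best $S$-coloring with the prescribed class sizes is found by standard
dynamic programming on a tree decomposition of width $O(\tw)$, which can be
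computed in time $2^{O(\tw)}n^{O(1)}$ \cite[Chapter~7]{CFK15}. For each
coloring of a bag, and each vector giving the number of vertices of every
color introduced so far, we store the largest total contribution of the edges
introduced so far. The overall time is $\kappa^{O(\tw)}n^{O(\kappa)}$.

For (b), $\kappa$ is a constant by Lemma~\ref{lem:main}(i). For (a) and (c),
both $d$ and $\chi$ are bounded, so
$\kappa=2^{O(\sqrt{\log n\log\log n})}$ by Lemma~\ref{lem:main}(ii). For (c)
we also use that planar graphs have treewidth $O(\sqrt n)$.
\end{proof}

\section{Hardness for Outerplanar Graphs}\label{sec:hard}

We now show that Lemma~\ref{lem:main}(ii) and Theorem~\ref{thm:alg}(a) are
tight for outerplanar graphs, which have treewidth at most two.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every large $n$ there is an $n$-vertex outerplanar graph all
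of whose optimal HC-trees have at least $2^{c\sqrt{\log n\log\log n}}$ active
clusters.
\item[(b)] Unless ETH fails, $\opt(G)$ cannot be computed for $n$-vertex
outerplanar graphs $G$ in time
$O\big(2^{2^{c\sqrt{\log n\log\log n}}}\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume ETH, and fix a treewidth bound of at least two. For graphs $G$ within
this bound, deciding whether $\opt(G)$ is at least a given number is neither
NP-hard nor possible in quasi-polynomial time.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:alg}(a), NP-hardness would give a $2^{n^{o(1)}}$ algorithm
for 3-SAT. The second claim follows from Theorem~\ref{thm:hard}(b).
\end{proof}

We prove Theorem~\ref{thm:hard} by reducing \textsc{Max-Cut} to minimum
delay, and minimum delay to clustering. We begin with the second step.

\subsection{From Ordered Colorings to HC-trees}

Let $F$ be a vertex-weighted graph on $s$ vertices, and put
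$\mu=4s(|E(F)|+3s)+1$. Form $G_0$ from $F$ by attaching $\mu w(v)$ new
pendant vertices to each vertex $v$, and adding $s$ disjoint triangles. Form
$G$ from $G_0$ by adding any number $Z>|V(G_0)||E(G_0)|$ of isolated
vertices. If $F$ is outerplanar, so is $G$.

\begin{lemma}\label{lem:sim}
We have $\lfloor\loss(G)/\mu\rfloor=\Lambda(F)$. Moreover, every optimal
HC-tree of $G$ has a root-to-leaf path such that the clusters hanging off the
path, read from the root and restricted to $F$, form an ordered coloring of
minimum delay.
\end{lemma}

\begin{proof}
Split off, one at a time, the classes of a minimum delay coloring of $F$, and
then three independent sets covering the triangles. What remains is
independent. The new pendant edges lose $\mu\Lambda(F)$ in total, and every
other edge loses at most $4s$ vertices. Hence $\loss(G)<\mu(\Lambda(F)+1)$.
Only vertices of $G_0$ are lost, so also $\loss(G)<Z$.

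Now take an optimal tree. As its loss is less than $Z$, some added isolated
vertex $z$ is lost by no edge. The clusters hanging off the path from the
root to $z$ are therefore independent. They form an ordered coloring of
$G-z$, and an edge loses every vertex that precedes both of its ends.

To each new pendant vertex $x$, attached to $v$, we assign some of the pairs
counted by the loss. If $v\prec x$, we assign the pairs $(vx,u)$ with
$u\in V(F)$ and $u\prec v$. If $x\prec v$, we assign one pair for each of the
$s$ triangles $a\prec b\prec c$, namely $(vx,a)$ if $a\prec x$, and $(bc,x)$
otherwise. In both cases $x$ gets at least $|\{u\in V(F):u\prec v\}|$ pairs,
and no pair is assigned twice. So $\loss(G)$ is at least $\mu$ times the
delay of the coloring induced on $F$. Together with the upper bound, this
proves both claims.
\end{proof}

\subsection{The Construction}

Let $J$ be an instance of \textsc{Max-Cut} with $p$ vertices, none of them
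isolated, and $q\ge4$ edges. Put $g=\lceil\log q\rceil$, and let $N=g^h$ be
the least power of $g$ with $N\ge2q+2$.

The graph $F$ will contain large independent sets $B_1,\dots,B_{N-1}$, called
\emph{separators}. These will be forced to appear as classes, in this order,
leaving $N$ \emph{gaps} numbered $0,\dots,N-1$, with $B_i$ between gaps $i-1$
and $i$. The instance $J$ is encoded by the vertices that go in the gaps.

\paragraph{Tokens and anchors.}
For each $x\in V(J)$ and $1\le i\le N-1$, create two adjacent \emph{tokens}
$u_{x,i}$ and $\bar u_{x,i}$ of \emph{type} $i$. For $i\le N-2$, add the
edges $u_{x,i}u_{x,i+1}$ and $\bar u_{x,i}\bar u_{x,i+1}$, so that the tokens
of $x$ form a ladder. If the $j$th edge of $J$ is $xx'$, create two more
tokens of type $2j$, one adjacent to $u_{x,2j}$ and the other to
$\bar u_{x',2j}$. Let $\tau$ be the number of tokens. For each gap, create
$\tau^2$ further vertices, its \emph{anchors}. Let $Y$ be the set of tokens
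and anchors, and put
\[
y=|Y|,\qquad K=20^g,\qquad W=20NKy^2,\qquad R=WNK .
\]
All these numbers are polynomial in $q$.

\paragraph{Separators.}
Write $i\in\{1,\dots,N-1\}$ in base $g$. Let $\ell(i)\in\{0,\dots,h-1\}$ be
the position of its least significant nonzero digit, and let $\delta(i)$ be
that digit. The separator $B_i$ has \emph{level} $\ell(i)$ and size
\[
|B_i|=20^{\delta(i)}\,y\,R^{\ell(i)+1}.
\]
Two separators of the same level are \emph{siblings} if no index of higher
level lies between their indices. Distinct siblings have distinct digits
$\delta$.

For $0\le\ell\le h$, let $V_\ell$ be the union of $Y$ and all separators of
level less than $\ell$. Then $|V_\ell|\le NKyR^\ell$, and so
\begin{equation}\label{eq:size}
|B|\ge20W|V_\ell|\quad\text{for every separator $B$ of level at least }\ell .
\end{equation}
Let $U_i$ be the union of $V_{\ell(i)}$ and the siblings of $B_i$ that are
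smaller than $B_i$. These siblings have total size at most $|B_i|/19$. Hence
\begin{equation}\label{eq:U}
|U_i|\le|B_i|/10 .
\end{equation}
For each $i$, join every vertex of $U_i$ to five vertices of $B_i$, using
disjoint sets of five for different vertices of $U_i$.

\paragraph{Weights.}
The vertices of $B_i$ and the tokens of type $i$ have weight $W+2(N-i)$. The
anchors of gap $i$ have weight $W+2(N-i)-1$. All weights lie between $W$ and
$W+2N\le2W$.

\medskip
This completes the graph $F$. The graph $F[Y]$ consists of ladders with
pendant vertices, and isolated vertices. If the separators are added in order
of increasing size, each new vertex has at most one neighbor among those
already present. So $F$ is outerplanar. As $h=O(\log q/\log\log q)$, we have
\begin{equation}\label{eq:total}
|V(F)|=|V_h|\le NKyR^h=2^{O(\log^2q/\log\log q)} .
\end{equation}

\subsection{Colorings of Minimum Delay}

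An ordered coloring of $F$ is \emph{$\ell$-tidy} if the following holds for
each separator $B$ of level at least $\ell$: the set $B$ is a class, all
vertices of larger weight precede it, and all vertices of smaller weight
follow it. We say \emph{tidy} for $0$-tidy.

\begin{lemma}\label{lem:tidy}
Every ordered coloring of $F$ of minimum delay is tidy.
\end{lemma}

\begin{proof}
Every coloring is $h$-tidy. Suppose a coloring of minimum delay is
$(\ell+1)$-tidy. We show that it is $\ell$-tidy.

We first show that each separator $B=B_i$ of level $\ell$ is a class. By
induction, we may assume this for the larger siblings of $B$. The separators
of level above $\ell$ cut the remaining classes into runs of consecutive
classes. By the choice of weights, $B$ lies in a single run, and the rest of
this run consists of the siblings of $B$ and vertices of $V_\ell$. Applying
\eqref{eq:U} to the largest separator in the run, we see that the run has at
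most $K|B|$ vertices. Also, every class meeting $B$ is contained in
$B\cup U_i$.

Let $C$ be a class containing the most vertices of $B$, and put
$X=B\setminus C$ and $X'=C\setminus B$. The five neighbors in $B$ of a vertex
of $X'$ all lie in $X$, so $|X'|\le|X|/5$. If $X$ is empty, then $C=B$ as
desired. Otherwise, move $X$ into $C$, and move $X'$ to a new class directly
after $C$. This gives an ordered coloring.

Say that a pair of vertices is \emph{split} if they are in different classes.
Before the change, each vertex of $B$ was split from at least $|X|$ vertices
of $B$. So at least $|X||B|/2$ pairs cease to be split. At most
$|X||U_i|+|X'||B|\le\frac3{10}|X||B|$ pairs become split. A split pair
contributes $W$ to the delay, plus an excess between $0$ and $2N$. The only
pairs whose contribution can change lie within the run and meet $X\cup X'$.
So the change in delay is at most
\[
-\tfrac15W|X||B|+2N\cdot\tfrac65|X|\cdot K|B|<0,
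\]
a contradiction.

Thus all separators of level at least $\ell$ are classes. By
Property~\ref{prop:smith}, they appear in order of decreasing weight. Suppose
that $v\in V_\ell$ is on the wrong side of one of them, say $B$. Move $v$ to
a new class of its own, after the heavier ones and before the lighter ones.
For each vertex $b$ of these separators, the pair $\{v,b\}$ now contributes
$\min(w(v),w(b))$. This is no more than before, and is strictly less if
$b\in B$. We save at least $|B|$, while the pairs inside $V_\ell$ add at most
$2W|V_\ell|$. By~\eqref{eq:size} the delay decreases, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:cut}
The size of a maximum cut of $J$ can be computed from $\Lambda(F)$ in time
polynomial in $|V(F)|$.
\end{lemma}

\begin{proof}
A tidy coloring amounts to the following choices. Each anchor is put in its
own gap, each token of type $i$ is put in gap $i-1$ or gap $i$, and the
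vertices in each gap are given an ordered coloring. Let $\Pi$ be the number
of pairs of vertices of $Y$ that share a class. Let $\Lambda_0$ be the sum of
$\min(w(u),w(v))$ over all pairs that are contained neither in $Y$ nor in a
single separator. The delay of the tidy coloring is
\[
\Lambda_0+W\left(\tbinom y2-\Pi\right)+\varepsilon,
\qquad\text{where }0\le\varepsilon\le2N\tbinom y2<W .
\]
By Lemma~\ref{lem:tidy}, we can therefore read off the maximum of $\Pi$ from
$\Lambda(F)$.

Consider a tidy coloring maximizing $\Pi$. Anchors have no neighbors in $Y$,
and moving an anchor from another class to a largest class of its gap
increases $\Pi$. So the anchors of each gap share a class. Each token in a
class with anchors adds $\tau^2$ to $\Pi$, which is more than the number of
pairs of tokens. Hence every gap is a single class, provided this is
possible. It requires exactly that adjacent tokens be put in different gaps.

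In such a placement, $u_{x,i}$ and $\bar u_{x,i}$ occupy gaps $i-1$ and $i$
in some order. If $u_{x,i}$ is in gap $i$, then $u_{x,i+1}$ must be in gap
$i+1$, and likewise for $\bar u$. So each ladder has exactly two placements:
either $u_{x,i}$ is in gap $i$ for all $i$, or $\bar u_{x,i}$ is in gap $i$
for all $i$. Each pendant token then has exactly one available gap. Thus the
placements exist, and they correspond to the maps $V(J)\to\{0,1\}$.

In all of them, the gaps $0$ and $N-1$ each hold $p$ ladder tokens, and every
other gap holds $2p$. The only pendant tokens in the gaps $2j-1$ and $2j$ are
those of the $j$th edge $xx'$. These two share a gap exactly when $u_{x,2j}$
and $\bar u_{x',2j}$ do, that is, when the ladders of $x$ and $x'$ are placed
differently. So $\Pi$ equals
\[
(N-2)\binom{\tau^2+2p}2+2\binom{\tau^2+p}2+2q(\tau^2+2p)
\]
plus the number of edges in the corresponding cut of $J$.
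\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
From $J$ we build $F$, and then the outerplanar graph $G$ of
Lemma~\ref{lem:sim}. By~\eqref{eq:total} there is a constant $C$ such that,
by the choice of $Z$, we can give $G$ any number
$n\ge2^{C\log^2q/\log\log q}$ of vertices. The construction takes time
polynomial in $n$.

(a) Given $n$, choose $q$ as large as this inequality allows. Then
$\log q=\Omega(\sqrt{\log n\log\log n})$. By Lemmas~\ref{lem:sim}
and~\ref{lem:tidy}, any optimal tree splits off $B_1,\dots,B_{N-1}$ at
distinct nodes of one path. The lowest of these nodes contains $B_{N-1}$ and
the anchors of the last gap, which have neighbors in $B_{N-1}$. So all these
$N-1>q$ nodes are active.

(b) Given $J$, choose $n$ as small as the inequality allows. Then
$\sqrt{\log n\log\log n}=O(\log q)$. By Lemmas~\ref{lem:sim}
and~\ref{lem:cut}, an algorithm as in the statement solves \textsc{Max-Cut}
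in time $2^{q^{O(c)}}$. Since 3-SAT reduces to \textsc{Max-Cut} in polynomial
time~\cite{GJS76}, this contradicts ETH if $c$ is small enough.
\end{proof}

\section{Well-behaved Graphs}

Clustering $k$ copies of $H$ simultaneously, all according to one optimal
tree, shows that $\opt(H^{(k)})\ge k^2\opt(H)$.

\begin{definition}[Well-behaved graph \cite{HPT20}]
A graph $H$ is \emph{well-behaved} if $\opt(H^{(k)})=k^2\opt(H)$ for all
$k\ge1$. Equivalently, $\loss(H^{(k)})=k^2\loss(H)$ for all $k\ge1$.
\end{definition}

The class $\Theta_2^p$ consists of the problems solvable in polynomial time
with logarithmically many queries to an NP oracle. Wagner~\cite{Wag87,Wag90}
showed that it is $\Theta_2^p$-complete to decide whether the independence
number $\alpha$ of a graph is odd. By adding an isolated vertex, the same
holds for deciding whether it is even.

\begin{theorem}\label{thm:wb}
The following hold for general graphs, and also for graphs of maximum degree
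three.
\begin{enumerate}
\item[(a)] Deciding whether $H$ is well-behaved is $\Theta_2^p$-complete.
\item[(b)] Given $H$ and an optimal HC-tree of $H$, computing
$\opt(H^{(2)})$ is NP-hard.
\end{enumerate}
\end{theorem}

In contrast, for each \emph{fixed} $H$, well-behaved or not,
Theorem~\ref{thm:alg}(b) clusters $H^{(k)}$ optimally in time polynomial
in $k$.

For the hardness proofs we pass from trees to cuts. A cut $(L,R)$ of an
$n$-vertex graph has $E=e(L)+e(R)$ uncut edges. Its \emph{signature} is
$(X,Y)=(|L|-|R|,\ e(L)-e(R))$. Put
\begin{equation}\label{eq:beta}
\beta(L,R)=|R|\,e(L)+|L|\,e(R)=\tfrac12(nE-XY).
\end{equation}
If the graph has maximum degree at most three and the cut is maximum, then
the uncut edges form a matching. They can all be cut by one further split of
each side, which gives an HC-tree of loss $\beta(L,R)$.

\begin{lemma}\label{lem:pad}
Let $\Gamma$ have $p\ge6$ vertices and maximum degree at most three, and let
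its maximum cuts leave $E_0$ edges uncut. Let $M_k$ be the largest value of
$XY$, where $(X,Y)$ ranges over the sums of $k$ signatures of maximum cuts of
$\Gamma$. Let $H$ be the disjoint union of $\Gamma$ and $11p^2$ copies of
$K_{3,3}$. Then for every $k\ge1$,
\[
2\,\loss(H^{(k)})=k^2|V(H)|E_0-M_k .
\]
In particular, $H$ is well-behaved if and only if $M_k=k^2M_1$ for all $k$.
\end{lemma}

\begin{proof}
The graph $G=H^{(k)}$ has $n=k(p+66p^2)$ vertices and at least
$99kp^2\ge1.4n$ edges. A maximum cut of $K_{3,3}$ has signature $(0,0)$.
By~\eqref{eq:beta}, we must therefore show that $\loss(G)$ is the minimum of
$\beta$ over the maximum cuts of $G$. We have seen that it is at most this
minimum. As $E_0\le p/2$, this also gives $\loss(G)\le nkp/2$.

For the converse, take an optimal tree. Let $t$ be a minimal cluster of size
above $3n/4$, let $L$ and $R$ be its children, and let $D=V(G)\setminus t$.
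Then
\[
\loss(G)\ge|D|\,e(t)+|R|\,e(L)+|L|\,e(R).
\]
Each edge inside $L$ or $R$ loses at least $n/4$ vertices, so
$e(L)+e(R)\le2kp$. Since $e(t)\ge1.4n-3|D|\ge n/2$, we get $|D|\le kp$. This
in turn gives $e(t)\ge1.4n-3kp\ge n+3kp$.

Add the vertices of $D$ to $L$ or $R$ one by one, each to a side where it has
at most one neighbor so far. The number of uncut edges stays at most $3kp$.
Each addition raises $|R|e(L)+|L|e(R)$ by at most $n+3kp\le e(t)$. We obtain
a cut of $G$ with $\beta\le\loss(G)$ and $E\le3kp$.

Any cut with $E\le3kp$ has $|Y|\le3kp$. It is maximum on all but at most
$3kp$ copies of $K_{3,3}$, so $|X|\le kp+18kp=19kp$. If our cut is not
maximum on some copy of $\Gamma$ or $K_{3,3}$, replace it there by a maximum
cut. This lowers $E$ by at least one, changes $X$ by at most $2p$, and
changes $Y$ by at most $3p$. So $XY$ changes by at most
$19kp\cdot3p+2p\cdot3kp=63kp^2<n$, and $\beta$ decreases by~\eqref{eq:beta}.
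Repeating this, we reach a maximum cut with $\beta\le\loss(G)$.
\end{proof}

The next construction uses pairs of mirrored triangles, as in the reductions
of~\cite{Das16,HPT20}.

\begin{lemma}\label{lem:sig}
Let $J$ be a graph with a vector $\sigma_v\in\{-1,0,1\}^2$ on each vertex
$v$. In polynomial time one can build a graph $\Gamma$, with at least six
vertices and maximum degree at most three, such that the signatures of its
maximum cuts are exactly the vectors $\pm2\sum_{v\in I}\sigma_v$ with $I$
independent in $J$. Given $I$, a corresponding maximum cut can be found in
polynomial time.
\end{lemma}

\begin{proof}
Introduce a new index $0$ with $\sigma_0=\sum_{v\in V(J)}\sigma_v$. For each
$v\in V(J)\cup\{0\}$ take a sufficiently long path $P_v$ with an even number
of vertices, and call its two color classes positive and negative. Each
attachment below uses a different path vertex.

A \emph{diamond} is $K_4$ minus an edge. Its only maximum cut has two
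vertices on each side, and leaves uncut just the edge between the vertices of
degree three. We attach a diamond by joining one of its vertices of degree
two to a path vertex. Suppose the positive class of $P_v$ is in $L$, and the
path with its attachments is cut maximally. A pendant vertex then contributes
$(\pm1,0)$ to the signature, and a diamond contributes $(0,\pm1)$, where the
sign is determined by the class we attach to. We attach pendant vertices and
diamonds to $P_v$ so that the total is $\sigma_v$.

For each edge $uv$ of $J$, add two triangles. Join the three vertices of the
first to positive vertices of $P_u$, $P_v$ and $P_0$, respectively. Join those
of the second to negative vertices of the same paths.

Every cut leaves an edge uncut in each diamond and in each of these
triangles. Suppose it leaves exactly one in each, and no other. It is then
determined by signs $x_v$, where $x_v=1$ if the positive class of $P_v$ is in
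$L$, and $x_v=-1$ otherwise. The triangles require exactly that no edge $uv$
of $J$ has $x_u=x_v=x_0$, that is, that $I=\{v\in V(J):x_v=x_0\}$ is
independent. Such cuts exist, so they are the maximum cuts. The two triangles
of an edge are cut as mirror images, and their contributions cancel. The
signature is thus
$\sum_{v\in V(J)}(x_v+x_0)\sigma_v=2x_0\sum_{v\in I}\sigma_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wb}]
We first show membership in $\Theta_2^p$. Compute $\opt(H)$ by binary search,
using logarithmically many NP queries. The graphs $H^{(k)}$ all have the same
maximum degree. By Lemma~\ref{lem:main}(i), the skeletons of their optimal
trees therefore have size bounded by a polynomial in $|V(H)|$ that does not
depend on $k$.

An $S$-coloring of $H^{(k)}$ is a list of $k$ $S$-colorings of $H$.
By~\eqref{eq:Q}, its cost is $k^2$ times the value of $Q$ at the average of
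their profiles. These averages, taken over all $k$, are dense in the convex
hull of the profiles. Hence $H$ fails to be well-behaved if and only if, for
some $S$ of polynomial size, $Q$ exceeds $\opt(H)$ somewhere on the convex
hull of the profiles of the $S$-colorings of $H$.

By Carath\'eodory's theorem, such a point is a convex combination of at most
$2|V(S)|+1$ profiles. A rational quadratic function attains its maximum over
a rational polytope at a point of polynomial encoding length~\cite{Vav90}.
Applied to the simplex of coefficients, this shows that the coefficients can
be taken to have polynomial length. So the tree $S$, the colorings and the
coefficients form a certificate of polynomial size, and one more NP query
decides the problem.

For hardness in (a), let $J_0$ be a graph with independence number $\alpha$.
Give its vertices the vector $(1,0)$, and add $|V(J_0)|$ isolated vertices
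with the vector $(-1,1)$. Apply Lemmas~\ref{lem:sig} and~\ref{lem:pad} to get
$H$. The signatures are
\[
\pm2(i-j,\ j),\qquad 0\le i\le\alpha,\quad 0\le j\le|V(J_0)| .
\]
Thus $M_1=4\lfloor\alpha^2/4\rfloor$. A sum of $k$ signatures has
$|X+Y|\le2k\alpha$, so $k^2M_1\le M_k\le k^2\alpha^2$. The sum
$(2\alpha,0)+(0,2\alpha)$ shows that $M_2=4\alpha^2$. It follows that $H$ is
well-behaved exactly when $\alpha$ is even.

For (b), we may assume $\alpha\ge3$. Again give the vertices of $J_0$ the
vector $(1,0)$, but now add a single vertex $v^*$, adjacent to all others,
with the vector $(1,1)$. The signatures are $\pm(2,2)$ and $\pm(2i,0)$ for
$0\le i\le\alpha$. So $M_1=4$, attained by $I=\{v^*\}$, and the corresponding
cut gives an optimal HC-tree of $H$ in polynomial time. On the other hand,
$M_2=\max\{16,4(\alpha+1)\}=4(\alpha+1)$. The number $E_0$ is known from the
construction, so $\opt(H^{(2)})$ determines $\alpha$.
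\end{proof}

\section{Bounding the Number of Active Clusters}\label{sec:proof}

It remains to prove Lemma~\ref{lem:main}. Fix an optimal HC-tree $T$ of $G$.
Its active clusters form a subtree containing the root. We show that this
subtree has few leaves, and then that its unbranched paths are short.

\subsection{Peeling a Vertex}

\begin{lemma}\label{lem:peel}
Let $s\subsetneq t$ be clusters of $T$. Then $\Delta(s)(|t|-|s|)\le e(t)$. If
$s$ is a child of $t$ with sibling $s'$, then $\Delta(s)|s'|\le e(t)-e(s')$.
\end{lemma}

\begin{proof}
Let $v$ have maximum degree in $G[s]$. Replace the subtree at $t$ by one that
first splits off $v$, and then clusters $t\setminus\{v\}$ as before. Every
edge of $G[t]$ at $v$ now costs $|t|$, so these edges gain at least
$\Delta(s)(|t|-|s|)$ in total. The cost of any other edge of $G[t]$ drops by
at most one, and in the second case it does not drop if the edge lies in
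$s'$. No other edge is affected. As $T$ is optimal, the gain is at most the
total drop.
\end{proof}

\begin{lemma}\label{lem:branch}
The tree $T$ has at most $1+14d^7$ minimal active clusters.
\end{lemma}

\begin{proof}
Let $t$ be an active cluster, and put $d(t)=2e(t)/|t|\le\Delta(t)$. Follow a
path $t=t_0,t_1,\dots,t_r$, always moving to a largest child, and stop as
soon as $|t_r|\le|t|/2$. Then $|t_r|>|t|/4$. Let $b_i$ be the sibling of
$t_i$. We call $t_0,\dots,t_{r-1}$ the \emph{spine} of $t$, and
$b_1,\dots,b_r,t_r$ its \emph{pieces}.

Each piece $s$ has size at most $|t|/2$, so $\Delta(s)\le d(t)$ by
Lemma~\ref{lem:peel}. The second part of that lemma gives
$\Delta(b_i)|t|/4\le e(t_{i-1})-e(t_i)$, and hence
$\sum_i\Delta(b_i)\le2d(t)$. So the maximum degrees of the pieces sum to at
most $3d(t)$.

Let generation $0$ consist of the root, and let generation $j+1$ consist of
the pieces of the active clusters of generation $j$. For $j\ge1$, the maximum
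degrees in generation $j$ sum to at most $3^jd$. So this generation has at
most $3^jd$ active clusters.

If $s$ is in generation $j+2$ and lies inside $t$ in generation $j$, then
$|s|\le|t|/4$. Lemma~\ref{lem:peel} gives
\[
\Delta(s)\le\frac{4e(t)}{3|t|}\le\frac23\Delta(t).
\]
In generation $1$ all maximum degrees are at most $d$. So generation $j\ge1$
can contain an active cluster only if $d\ge1$ and $j\le2+2\log_{3/2}d$. Since
$2\log_{3/2}3<6$, all generations together contain at most $1+14d^7$ active
clusters. Every active cluster of $T$ lies on the spine of one of them, and a
spine contains at most one minimal active cluster.
\end{proof}

\subsection{Chains}

A \emph{chain} of length $L$ is a sequence $t_0,\dots,t_L$ of active
clusters, each a child of the previous one, such that all the sets
$A_i=t_{i-1}\setminus t_i$ are independent. Give each $v\in A_i$ the weight
$w(v)$ equal to its number of neighbors in $t_i$.

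\begin{lemma}\label{lem:chain}
All these weights lie between $1$ and $\Delta$, and $A_1,\dots,A_L$ is an
ordered coloring of $G[t_0\setminus t_L]$ of minimum delay.
\end{lemma}

\begin{proof}
Suppose $w(v)=0$ for some $v\in A_i$. Then $v$ has no neighbor in $t_{i-1}$.
Remove the leaf $v$, and reinsert it as the sibling of an end of an edge of
$G[t_L]$. The cost of that edge increases, and no cost decreases. This
contradicts optimality.

Each edge of $G[t_0]$ not inside $t_L$ joins some $v\in A_i$ to a vertex of
$t_i$. Assign it to $v$. Then $v$ is assigned $w(v)$ edges, each of cost
$|t_0|-|\{u:u\prec v\}|$. Take any other ordered coloring $\prec'$ of
$G[t_0\setminus t_L]$, and rebuild the chain by splitting off its classes in
order, keeping the subtree at $t_L$. Each edge assigned to $v$ now costs at
least $|t_0|-|\{u:u\prec'v\}|$, and the unassigned edges keep their costs. A
smaller delay would thus give a larger DC-cost.
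\end{proof}

\begin{lemma}\label{lem:deg}
Every chain has length at most $\Delta(\Delta+1)$.
\end{lemma}

\begin{proof}
Fix a weight $\omega$ that occurs in the chain, and put
\[
P(j)=\omega\sum_{l<j}|A_l|+\sum_{l>j}w(A_l).
\]
Among the classes containing a vertex of weight $\omega$, choose $A_i$ with
$P(i)$ maximum, and let $v\in A_i$ have weight $\omega$. The pairs containing
$v$ contribute $P(i)$ to the delay. If $v$ were moved to another class $A_j$,
they would contribute $P(j)-\omega$. By Lemma~\ref{lem:chain}, $v$ must
therefore have a neighbor in every other class containing a vertex of weight
$\omega$. So each of the $\Delta$ possible weights occurs in at most
$\Delta+1$ classes.
\end{proof}

\subsection{Recoloring the Small Classes}

When degrees are large we recolor whole classes instead of single vertices.
By Property~\ref{prop:smith} and Lemma~\ref{lem:chain}, the average weights
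in a chain satisfy $n\ge r_1\ge\dots\ge r_L\ge1$. Fix $\eta>0$. An interval
of consecutive classes is \emph{flat} if its first average weight is at most
$1+\eta$ times its last.

\begin{lemma}\label{lem:small}
Let a flat interval contain $M$ vertices, and let $\theta>0$. The classes of
size at most $\theta$ in the interval contain at most $\chi(\theta+3\eta M)$
vertices in total.
\end{lemma}

\begin{proof}
Call these classes small, and suppose they contain $a>0$ vertices. Scale all
weights so that the averages in the interval lie in $[1,1+\eta]$. First move
the small classes to the end of the interval, keeping their order. By the
exchange formula in the proof of Property~\ref{prop:smith}, this adds at most
$\eta aM$ to the delay. The pairs among the $a$ vertices contribute at least
$(a^2-\theta a)/2$.

Now replace the small classes by at most $\chi$ independent sets covering the
same vertices, sorted by non-increasing average weight. Only pairs among the
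$a$ vertices are affected. Let the new sets have sizes $b_i$ and weights
$c_i$, and put $x_i=\sqrt{b_ic_i}$. For $i<j$ we have $b_ic_j\le b_jc_i$, and
so $b_ic_j\le x_ix_j$. Using the Cauchy--Schwarz inequality twice, the new
contribution is at most
\[
\sum_{i<j}x_ix_j\le\frac12\Big(1-\frac1\chi\Big)\Big(\sum_ix_i\Big)^2
\le\frac12\Big(1-\frac1\chi\Big)(1+\eta)a^2 .
\]
The original delay was minimum, so
$a^2-\theta a\le(1-1/\chi+\eta)a^2+2\eta aM$. As $a\le M$, this gives
$a/\chi\le\theta+3\eta M$.
\end{proof}

\begin{lemma}\label{lem:chi}
Every chain has length at most $2^{O(\xi)}$, where
$\xi=\lceil\sqrt{\log n\cdot\log(\chi\log n)}\,\rceil$.
\end{lemma}

\begin{proof}
Put $g=\lceil\log(4\chi)\rceil+\xi$ and $\eta=2^{-g}$. The chain can be
divided into $O(2^g\log n)$ flat intervals.

Consider a flat interval with $M$ vertices. If $\theta\ge\eta M$, then by
Lemma~\ref{lem:small} its classes of size at most $\theta$ contain at most
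$4\chi\theta$ vertices. So at most $8\chi$ classes have size in
$(\theta/2,\theta]$. Taking $\theta=M,M/2,\dots,M/2^{g-1}$, we see that at
most $8\chi g$ classes are larger than $\eta M$. Removing them leaves at most
$8\chi g+1$ flat intervals, each with at most $4\chi\eta M\le2^{-\xi}M$
vertices.

We repeat this argument inside each remaining interval. After
$1+\lfloor(\log n)/\xi\rfloor$ rounds nothing is left. Hence
\[
L\le O(2^g\log n)\cdot(8\chi g+1)^{1+(\log n)/\xi}.
\]
Since $2\le\chi\le n$, we have $\log(\chi\log n)=O(\xi)$ and
$g=O(\xi)=O(\log n)$. Thus $\log(8\chi g+1)=O(\log(\chi\log n))$, and the
bound is $2^{O(\xi)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\lambda$ be the number of minimal active clusters, and let $L$ be the
maximum length of a chain. Exactly $\lambda-1$ clusters have two active
children. The clusters with exactly one active child form at most
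$2\lambda-1$ maximal paths. Each such path, followed by the active child of
its last cluster, is a chain. So there are at most $(2\lambda-1)(L+1)$ active
clusters. By Lemma~\ref{lem:branch},
$\lambda\le1+14d^7\le15\Delta^7$. Now (i) follows from Lemma~\ref{lem:deg},
and (ii) follows from Lemma~\ref{lem:chi}.
\end{proof}

\section{Conclusion}

For unweighted dissimilarity graphs of bounded treewidth, we have matching
bounds on the number of active clusters and, under ETH, on the time needed to
find an optimal tree. We have not tried to optimize the exponent in
Lemma~\ref{lem:main}(i). The complete graph shows that $\Delta$ active
clusters may be needed, and we do not know whether $O(\Delta)$ always
suffice. We also leave open whether planar graphs can be clustered optimally
in time $2^{O(\sqrt n)}$. Finally, our certificate that a graph is not
well-behaved relies on all edges having the same weight, so the recognition
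problem may be harder when edge weights are given in binary.

\begin{thebibliography}{99}

\bibitem{CFJ08}
J.~Cardinal, S.~Fiorini, and G.~Joret.
Minimum entropy coloring.
\emph{Journal of Combinatorial Optimization}, 16:361--377, 2008.

\bibitem{CC17}
M.~Charikar and V.~Chatziafratis.
Approximate hierarchical clustering via sparsest cut and spreading metrics.
In \emph{SODA}, pages 841--854, 2017.

\bibitem{CCN19}
M.~Charikar, V.~Chatziafratis, and R.~Niazadeh.
Hierarchical clustering better than average-linkage.
In \emph{SODA}, 2019.

\bibitem{CKM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
Hierarchical clustering: Objective functions and algorithms.
\emph{Journal of the ACM}, 66(4), 2019.

\bibitem{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Das16}
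S.~Dasgupta.
A cost function for similarity-based hierarchical clustering.
In \emph{STOC}, pages 118--127, 2016.

\bibitem{ELV23}
D.~Eppstein, A.~Lincoln, and V.~Vassilevska Williams.
Quasipolynomiality of the smallest missing induced subgraph.
arXiv:2306.11185, 2023.

\bibitem{GJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{HBB21}
S.~H{\o}gemo, B.~Bergougnoux, U.~Brandes, C.~Paul, and J.~A. Telle.
On Dasgupta's hierarchical clustering objective and its relation to other
graph parameters. arXiv:2105.12093, 2021.

\bibitem{HPT20}
S.~H{\o}gemo, C.~Paul, and J.~A. Telle.
Hierarchical clusterings of unweighted graphs. arXiv:2008.03061, 2020.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62:367--375, 2001.

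\bibitem{KS89}
E.~Kubicka and A.~J. Schwenk.
An introduction to chromatic sums.
In \emph{ACM Computer Science Conference}, pages 39--45, 1989.

\bibitem{PY96}
C.~H. Papadimitriou and M.~Yannakakis.
On limited nondeterminism and the complexity of the V-C dimension.
\emph{Journal of Computer and System Sciences}, 53:161--170, 1996.

\bibitem{Smi56}
W.~E. Smith.
Various optimizers for single-stage production.
\emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\bibitem{Vav90}
S.~A. Vavasis.
Quadratic programming is in NP.
\emph{Information Processing Letters}, 36:73--77, 1990.

\bibitem{Wag87}
K.~W. Wagner.
More complicated questions about maxima and minima, and some closures of NP.
\emph{Theoretical Computer Science}, 51:53--80, 1987.

\bibitem{Wag90}
K.~W. Wagner.
Bounded query classes.
\emph{SIAM Journal on Computing}, 19:833--846, 1990.

\end{thebibliography}

\end{document}
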